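# Negativity of P-representations and the sum of squares gap on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every feasible point of the semidefinite hierarchy for polynomial optimization on $S^{n-1}$ is an affine combination of points of the sphere. We determine how far from convex this combination has to be. For fixed $n\ge3$, degree $2a$ and every level $\ell\ge a$, the total weight needed in the worst case has order $(\ell/(\ell-a+1))^{(n-2)/4}$. If the combination must depend linearly on the feasible point, the order is the square of this. As a consequence, the largest uniform ball around $\|x\|^d$ that consists of sums of squares has radius of order $d^{-(n-2)/4}$.

## 1. Introduction

This paper answers the following question: *when a solution of a semidefinite relaxation on the sphere is written as an affine combination of points, how much negative weight is unavoidable?*

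Let $T$ be a form of degree $2a$ with maximum $\nu$ and minimum $\nu_{\min}$ on $S=S^{n-1}$. In the formulation of Doherty and Wehner [DW], level $\ell\ge a$ of the hierarchy of Lasserre and Parrilo [La, Pa] is
$$\nu_\ell=\max\{\operatorname{tr}(Z_TM_a): M\text{ is a maximally symmetric state on }(\mathbb R^n)^{\otimes\ell}\}.$$
A *state* is a positive semidefinite matrix of trace one. A matrix is *maximally symmetric* if its entries are invariant under all permutations of its row and column indices together. The matrix $M_a$ is the partial trace of $M$ down to $a$ systems, and $Z_T$ is the maximally symmetric matrix with $\langle x|^{\otimes a}Z_T|x\rangle^{\otimes a}=T(x)$.

Doherty and Wehner observed that $M_a$ always has a *P-representation*
$$M_a=\int_S P(x)\,|x\rangle\langle x|^{\otimes a}\,dx ,$$
where $P$ is real and integrates to one. We call $\int|P|$ its *weight*. The function $P$ is not unique. By the duality of $L^1$ and $L^\infty$, the infimum of the weights is the norm in which their de Finetti theorem is stated,
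$$\|M_a\|_{F1}=\sup\{\operatorname{tr}(Z_FM_a): F\text{ a form of degree }2a,\ |F|\le1\text{ on }S\}.$$
We therefore study
$$\kappa(n,a,\ell)=\max_M\|M_a\|_{F1},$$
where $M$ ranges over the maximally symmetric states on $\ell$ systems.

Convergence results show that $\kappa\to1$ when $\ell\to\infty$ with $a$ fixed. The rate $1/\ell$ of [Re, DW] becomes informative at levels of order $a^2$ and $a^3$, respectively. Fang and Fawzi [FF] improved it to $1/\ell^2$, and Blomenhofer and Laurent [BL] derived the corresponding de Finetti theorem. The optimal rate $1/\ell^4$ was recently announced in [B+], see also [BKS]. The constants in these faster rates depend on the degree.

The first level $\ell=a$ has mostly been studied for small degree or many variables [Bl, Ni, Sa]. To our knowledge, its worst-case behaviour for fixed $n$ and growing degree has not been determined. Nor has the transition between the first level and the convergent regime.

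### 1.1. Result

Throughout, $n\ge3$ is fixed. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n$.

**Theorem 1.1.** *For all $1\le a\le\ell$,*
$$\kappa(n,a,\ell)\asymp\left(\frac{\ell}{\ell-a+1}\right)^{(n-2)/4}.$$

Thus the weight stays bounded if and only if a constant fraction of the systems is traced out.

The P-representation used in [DW] is obtained from Fourier coefficients, so it is linear in $M$. Let $\kappa_{\rm lin}(n,a,\ell)$ be the infimum of the worst-case weight over all linear maps $M\mapsto P$ that represent $M_a$. No such map is optimal for large $\ell/(\ell-a+1)$.

**Theorem 1.2.** *For all $1\le a\le \ell$, we have $\kappa_{\rm lin}(n,a,\ell)\asymp\big(\ell/(\ell-a+1)\big)^{(n-2)/2}$.*

Theorem 1.1 also gives a sharp quantitative form of Hilbert's theorem that positive forms need not be sums of squares.

**Corollary 1.3.** *Write $\kappa=\kappa(n,a,\ell)$.*

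1. *The supremum of $(\nu_\ell-\nu)/(\nu-\nu_{\min})$ over forms of degree $2a$ that are not constant on $S$ is $(\kappa-1)/2$.*
2. *The largest $\varepsilon$ such that $\|x\|^{2(\ell-a)}T$ is a sum of squares for every form $T$ of degree $2a$ with $|T-1|\le\varepsilon$ on $S$ is $1/\kappa$.*

For example, every ternary form of even degree $d$ with values in $[1,1+cd^{-1/4}]$ on the sphere is a sum of squares. Some ternary form of degree $d$ with values in $[1,1+Cd^{-1/4}]$ is not, once $d$ is large.

### 1.2. Proof idea

Put $b=\ell-a+1$. For the upper bound we split a bounded polynomial at harmonic degree about $2\ell-\sqrt{\ell b}$.

The lower part is handled by a linear estimate. It combines the positivity behind Delsarte's bound [DGS] with localization by squared kernels, as in [FF, ZB].

The upper part is expanded into thin beams along great circles. On one beam the problem is univariate, so the Fejér–Riesz theorem factors it *with no loss of degree*. This is the nonlinear step. The beams through a given point are almost orthogonal, so summing them costs only the square root of their number. This last argument is modelled on the square function estimates of Córdoba and Rubio de Francia [Co, RdF].

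For the lower bound we perturb the uniform distribution by evaluations at complex points of the sphere, and test it on a random harmonic. Ghosh [Gh] uses random harmonics and perturbations of the uniform distribution against linear programming hierarchies. The geometric mechanism is related to the failure of Nehari's theorem for the disc [BP]. A random harmonic is unbounded by a logarithmic factor, which we remove by adding terms of lower degree, one scale at a time.

Restricted to the states $|x\rangle\langle x|^{\otimes\ell}$, Theorem 1.2 is a statement about Lebesgue constants. For $a=\ell$ this goes back to Daugavet [Da], and [Wu] treats the regime in which the constant is close to one. What we need is that general states cost no more.

## 2. Basic concepts

We first collect classical facts, for which we refer to [DX, Sz, So1]. We then translate states into functionals and introduce a local norm.

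### 2.1. Spherical harmonics

Put $\lambda=(n-2)/2$. The measures $dx$ on $S$ and $dg$ on $SO(n)$ are normalized, $(gF)(x)=F(g^{-1}x)$, and $\langle F,G\rangle=\int F\overline G$. We write $d(x,y)$ for geodesic distance and $B(y,r)$ for a cap.

Let $\mathcal P_k$ be the restrictions to $S$ of polynomials of degree at most $k$, and let $F_j$ be the harmonic component of $F$ of degree $j$. The harmonics of degree $j$ have a real orthonormal basis $(s_{jm})_m$ of size
$$N_j=\frac{2j+n-2}{n-2}\binom{j+n-3}{n-3}\asymp(j+1)^{2\lambda}.$$
Multiplication by an element of $\mathcal P_k$ shifts harmonic degrees by at most $k$.

Let $R_j$ be the Gegenbauer polynomial of index $\lambda$ with $R_j(1)=1$. Then $|R_j|\le1$ on $[-1,1]$, and
$$\sum_m s_{jm}(x)s_{jm}(y)=N_jR_j(x\cdot y).\tag{1}$$
Schur orthogonality gives
$$\int\langle G,g\Phi\rangle\,g\Phi\,dg=\sum_j\frac{\|\Phi_j\|_2^2}{N_j}G_j,\qquad \int|\langle G,g\Phi\rangle|^2dg=\sum_j\frac{\|\Phi_j\|_2^2\|G_j\|_2^2}{N_j}.\tag{2}$$

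The wave operator $W_tF=\sum_j\cos((j+\lambda)t)F_j$ is a contraction on $L^2$. It has *finite propagation speed*: it enlarges supports by at most $|t|$.

### 2.2. States as functionals

A *positive functional of level $\ell$* is a real linear functional $L$ on $\mathcal P_{2\ell}$ with $L(p^2)\ge0$ for all real $p\in\mathcal P_\ell$. It is *normalized* if $L(1)=1$. Its complex linear extension satisfies
$$2|L(pq)|\le L(|p|^2)+L(|q|^2)\qquad(p,q\in\mathcal P_\ell).\tag{3}$$

If $L$ is normalized, then $M=L(|x\rangle\langle x|^{\otimes\ell})$ is a maximally symmetric state, and $\operatorname{tr}(Z_FM_a)=L(F)$.

Every maximally symmetric state arises in this way. Indeed, the even elements of $\mathcal P_{2\ell}$ are the forms of degree $2\ell$. Set $L(F)=\operatorname{tr}(Z_FM)$ on these and $L=0$ on odd polynomials. Any $p\in\mathcal P_\ell$ is a sum $p'+p''$ of forms of degrees $\ell$ and $\ell-1$, and then
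$$L(p^2)=L(p'^2)+\sum_iL((x_ip'')^2)\ge0.$$

### 2.3. Local norms

For an integer $\beta\ge1$ put $k=1+\lfloor\beta/(8n)\rfloor$ and
$$\pi_\beta(\cos\theta)=\left(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\right)^{2n},\qquad K_\beta(x,y)=\frac{\pi_\beta(x\cdot y)^4}{\int\pi_\beta(x\cdot y')^4\,dy'}.$$
The polynomial $\pi_\beta$ has degree at most $\beta/8$. It is $\lesssim(1+\beta\theta)^{-2n}$ everywhere and $\gtrsim1$ for $\theta\le1/\beta$. Hence $K_\beta$ is a probability kernel of degree at most $\beta/2$, its denominator is $\asymp\beta^{1-n}$, and
$$K_\beta\lesssim\beta^{n-1},\qquad\int K_\beta(x,y)\,d(x,y)\,dy\lesssim1/\beta.\tag{4}$$

Define
$$\|G\|_{(\beta)}=\sup_y\beta^{(n-1)/2}\|G\|_{L^2(B(y,1/\beta))}.$$
Covering by caps of radius $1/\beta$ gives, for $r\ge1/\beta$,
$$\|G\|_{L^2(B(y,r))}\lesssim r^{(n-1)/2}\|G\|_{(\beta)},\qquad\|\pi_\beta(x\cdot y)^2G(x)\|_{L^2(dx)}\lesssim\beta^{-(n-1)/2}\|G\|_{(\beta)}.\tag{5}$$

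A *$\beta$-bump* is a sequence $(m_j)_{j\in\mathbb Z}$ supported in an interval of length $O(\beta)$ whose forward differences satisfy $|\Delta^sm_j|\lesssim\beta^{-s}$ for $0\le s\le n$.

**Lemma 2.1.** *If $m$ is a $\beta$-bump and $G=\sum_{j\ge0}(m_j+m_{-j-2\lambda})F_j$, then $\|G\|_{(\beta)}\lesssim\|F\|_\infty$.*

*Proof.* Let $\hat m(t)=\sum m_je^{-ijt}$. Summation by parts gives $|\hat m(t)|\lesssim\beta(1+\beta|t|)^{-n}$ on $[-\pi,\pi]$. Fourier inversion gives
$$G=\frac1\pi\int_{-\pi}^\pi\hat m(t)e^{-i\lambda t}\,W_tF\,dt.$$
By finite propagation speed, $\|W_tF\|_{(\beta)}\lesssim(1+\beta|t|)^{(n-1)/2}\|F\|_\infty$. Now integrate in $t$. ∎

## 3. Linear P-representations

We begin by showing that the Fourier coefficients of a positive functional are no larger than those of a point mass.

**Lemma 3.1.** *If $L$ is positive of level $\ell$ and $j\le2\ell$, then $\sum_mL(s_{jm})^2\le N_jL(1)^2$.*

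*Proof.* A tensor product of positive semidefinite matrices is positive semidefinite. So $L\otimes L$ is nonnegative on squares of polynomials of degree at most $\ell$ in each of $x$ and $y$.

By the Markov–Lukács theorem, $1-R_j(t)=p(t)^2+(1-t^2)q(t)^2$ with $\deg p\le\ell$ and $\deg q\le\ell-1$. On $S\times S$ we have $1-(x\cdot y)^2=\sum_{i<k}(x_iy_k-x_ky_i)^2$. Hence $(L\otimes L)(1-R_j(x\cdot y))\ge0$, and (1) gives the claim. ∎

For the rest of this section and in Section 4, $L$ is a normalized positive functional of level $\ell$.

**Lemma 3.2.** *Let $1\le\beta\le\ell$ be an integer. If the harmonic degrees of $G\in\mathcal P_{2\ell+1-\beta}$ lie in an interval of length $O(\beta)$, then $|L(G)|\lesssim(\ell/\beta)^\lambda\|G\|_{(\beta)}$.*

*Proof.* Let $p_y(x)=\pi_\beta(x\cdot y)$ have degree $k$. Then $4k\le\beta-1$. The functional $L_y=L(p_y^2\,\cdot)$ is positive of level $\ell-k$. The polynomial $p_y^2G$ lies in $\mathcal P_{2(\ell-k)}$ and has $O(\beta)$ harmonic degrees. Lemma 3.1, Cauchy–Schwarz and (5) give
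$$|L_y(p_y^2G)|\lesssim L(p_y^2)\,(\beta\ell^{2\lambda})^{1/2}\,\beta^{-(n-1)/2}\|G\|_{(\beta)}=L(p_y^2)\,(\ell/\beta)^\lambda\|G\|_{(\beta)}.$$
Integrate over $y$. The functions $\int p_y^4\,dy$ and $\int p_y^2\,dy$ are constants of the same order, so the claim follows. ∎

Fix a smooth function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$v_\beta(j)=\vartheta\Big(2+\frac{j-2\ell-2}{\beta}\Big),\qquad V_\beta F=\sum_jv_\beta(j)F_j.$$
The operator $V_\beta$ fixes $\mathcal P_{2\ell+2-2\beta}$ and maps into $\mathcal P_{2\ell+1-\beta}$. In particular, $V_b$ fixes $\mathcal P_{2a}$.

**Lemma 3.3.** *For integers $1\le\beta\le\ell$ and bounded $F$, we have $|L(V_\beta F)|\lesssim(\ell/\beta)^\lambda\|F\|_\infty$.*

*Proof.* If $\beta>\ell/2$, apply Lemmas 2.1 and 3.2 with $m_j=\frac12v_\beta(j)v_\beta(-j-2\lambda)$.

If $\beta\le\ell/2$, then $v_\beta-v_{2\beta}$ is a $\beta$-bump supported on positive integers. The same lemmas give $|L(V_\beta F-V_{2\beta}F)|\lesssim(\ell/\beta)^\lambda\|F\|_\infty$. Double $\beta$ until it exceeds $\ell/2$ and sum the geometric series. ∎

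*Proof of Theorem 1.2.* Let $L$ be the functional of $M$ from Section 2.2. The polynomial $P$ defined by $\int PF=L(V_bF)$ is linear in $M$ and represents $M_a$. By Lemma 3.3 its weight is $\lesssim(\ell/b)^\lambda$.

Conversely, take a linear map with worst-case weight $C_0\ge1$, and let $P_x$ be the image of $|x\rangle\langle x|^{\otimes\ell}$. Put $j=2\ell+2$. For every $m$, the function $x\mapsto\int P_xs_{jm}$ lies in $\mathcal P_{2\ell}$, so it is orthogonal to $s_{jm}$. By (1),
$$\iint P_x(y)R_j(x\cdot y)\,dy\,dx=0.$$
Lemma A.1 gives an even polynomial $\tilde R$ of degree at most $j-2b=2a$ within $\delta\lesssim(b/\ell)^\lambda$ of $R_j$. Since $P_x$ represents $|x\rangle\langle x|^{\otimes a}$,
$$\int P_x(y)\tilde R(x\cdot y)\,dy=\tilde R(1)\ge1-\delta.$$
Thus $1-\delta\le C_0\delta$, and so $C_0\ge1/(2\delta)$. ∎

## 4. The existence of P-representations of small weight

We now prove the upper bound of Theorem 1.1, without any parity assumption.

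**Theorem 4.1.** *If $F\in\mathcal P_{2a}$ and $\|F\|_\infty\le1$, then $|L(F)|\lesssim(\ell/b)^{\lambda/2}$.*

For bounded $\ell/b$ this follows from Lemma 3.3. We therefore assume that $\ell/b$ exceeds a large constant, and put
$$\beta=\lceil\sqrt{\ell b}\,\rceil,\qquad u=2n\beta,\qquad h=a-u.$$
Both $\beta/b$ and $\ell/\beta$ are then large, and the target bound is $(\ell/\beta)^\lambda$. Lemma 3.3 gives this bound for $V_\beta F$. It remains to treat
$$F^\sharp=F-V_\beta F=\sum_jm_jF_j,\qquad m_j=(1-v_\beta(j))\,\vartheta\big((j-2\ell)/\beta\big).$$
Here $m$ is a $\beta$-bump supported in $|j-2\ell|\le2\beta$.

Let $\mu$ be the variation of the measure $L\circ V_{\lfloor\ell/2\rfloor}$. By Lemma 3.3,
$$\mu(S)\lesssim1,\qquad|L(Q)|\le\int|Q|\,d\mu\quad(Q\in\mathcal P_\ell).\tag{6}$$

### 4.1. A thin beam

Write $w=x_1+ix_2$ and $z=(x_3,\dots,x_n)$, so that $|w|^2+|z|^2=1$ on $S$. The Gaussian beam $w^\ell$ has width $\ell^{-1/2}$ around the great circle $z=0$. We spend the $b-1$ spare degrees on narrowing it to width $1/\beta$.

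**Lemma 4.2.** *There is a real polynomial $\chi$ in $|z|^2$, of degree at most $b-1$ in $x$, such that $\chi^2|w|^{\ell/4}\lesssim(1+\beta|z|)^{-2n}$ on $S$ and $\chi^2\gtrsim1$ for $|z|\le c/\beta$.*

*Proof.* Let $q$ be the largest odd integer with $n(q-1)\le b-1$, so that $q\asymp b$. Put $y=|z|\sqrt{\ell/(16nq)}$, so that $qy\asymp\beta|z|$. With $T_q$ the Chebyshev polynomial, set $\chi=(T_q(y)/(qy))^n$.

For $y=\sin\theta\le1$ we have $|T_q(y)|=|\sin q\theta|$. This is at most $\min(1,qy)$, and it is $\gtrsim qy$ when $qy\le1$.

For $y\ge1$ we have $T_q(y)\le(2y)^q\le e^{qy^2}$. Hence $T_q(y)^{2n}|w|^{\ell/4}\le e^{\ell|z|^2/8}(1-|z|^2)^{\ell/8}\le1$. ∎

To localize along the circle, let $D(w)=\beta^{-1}\sum_{0\le k<\beta}(1-1/\beta)^kw^k$ and $J(t)=|D(e^{it})|^{2n}$. Then $J$ is a trigonometric polynomial of degree less than $u$. Summing the geometric series gives $J(t)\asymp(1+\beta|t|)^{-2n}$ on $[-\pi,\pi]$.

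Call a function $\omega\ge0$ *slowly varying* if $\omega(t)J(t-s)\lesssim\omega(s)$ for all $s,t$. By the triangle inequality, $J$ is slowly varying, and so is its convolution with any nonnegative function.

**Lemma 4.3.** *Let $\omega$ be slowly varying, and let $p$ be a polynomial with $|p(e^{it})|\lesssim\omega(t)$. Then on $S$,*
$$\chi^2|w|^{\ell/2}|p(w)|\lesssim(1+\beta|z|)^{-2n}\,\omega(\arg w).$$

*Proof.* Fix $s$. The polynomial $p(w)D(e^{-is}w)^{2n}$ is $O(\omega(s))$ on the unit circle, and hence on the disc. Since $D(r)\gtrsim r^\beta$ for $0\le r\le1$, we get $r^{u}|p(re^{is})|\lesssim\omega(s)$. Combine this with Lemma 4.2 and $u\le\ell/4$. ∎

Let $g_t$ be the rotation by the angle $t$ in the $(x_1,x_2)$-plane. Since $d(x,g_te_1)\lesssim|z|+|\arg w-t|$,
$$(1+\beta|z|)^{-2n}J(\arg w-t)\lesssim(1+\beta\,d(x,g_te_1))^{-2n}.\tag{7}$$

### 4.2. Evaluation on a single beam

The next lemma is the central step. On one beam, the measure $\mu$ controls $L$ up to the full degree $2\ell$, although (6) only concerns degree $\ell$.

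**Lemma 4.4.** *Let $\omega$ be a slowly varying trigonometric polynomial of degree at most $u$. Let $f$ be a polynomial of degree at most $2u$ with $|f(e^{it})|\le\omega(t)$. Then for every $g\in SO(n)$,*
$$\big|L\big(g[\chi^2w^{2h}f(w)]\big)\big|\lesssim\int g\big[(1+\beta|z|)^{-2n}\omega(\arg w)\big]\,d\mu .$$

*Proof.* By rotating $L$ and $\mu$ together, we may assume that $g$ is the identity. Write $e^{-iut}f(e^{it})=f_1+if_2$ with real trigonometric polynomials of degree at most $u$.

The functions $\omega+f_1$, $\omega-f_1$, $\omega+f_2$, $\omega-f_2$ are nonnegative. By the Fejér–Riesz theorem they equal $|p_1|^2,\dots,|p_4|^2$ on the circle, for polynomials $p_i$ of degree at most $u$. With $p^*(w)=w^u\,\overline{p(1/\bar w)}$ we obtain the polynomial identity
$$2f=p_1p_1^*-p_2p_2^*+ip_3p_3^*-ip_4p_4^*.$$

Let $p$ be one of these eight factors. Then $|p|^2\le2\omega$ on the circle, and $\chi w^hp(w)$ has degree at most $(b-1)+h+u=\ell$. By (3) it suffices to bound $L(|\chi w^hp|^2)$.

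For $k<h$ we have
$$|\chi w^kp|^2-|\chi w^{k+1}p|^2=\sum_{i\ge3}|x_i\chi w^kp|^2,$$
and $L$ is nonnegative on the right side. Hence $L(|\chi w^hp|^2)\le L(|\chi w^{h'}p|^2)$ for $h'=\lceil\ell/4\rceil$. The last polynomial has degree at most $2(b+h'+u)\le\ell$. Now apply (6), and then Lemma 4.3 to $p^2$. ∎

### 4.3. Expansion in wave packets

Fix a smooth real function $\psi$ equal to $1$ on $[-4,4]$ and supported in $[-5,5]$. Define
$$\Phi=\sum_k\varphi_k\,\chi^2w^k,\qquad\varphi_k=\beta^{-1}\psi\big((k-2\ell)/\beta\big).$$
Only indices $k\ge2h$ occur. Summation by parts gives
$$\Big|\sum_k\varphi_ke^{ikt}\Big|\lesssim J(t).\tag{8}$$
Lemma 4.3, applied to $\sum\varphi_kw^{k-2h}$, and (7) show that $|\Phi(x)|\lesssim(1+\beta\,d(x,e_1))^{-2n}$. Cutting $\Phi$ along dyadic annuli, we obtain
$$\Phi=\sum_{i\ge0}\Phi^i,\quad\operatorname{supp}\Phi^i\subset B(e_1,r_i),\quad r_i=2^i/\beta,\quad\|\Phi^i\|_2\lesssim2^{-2ni}r_i^{(n-1)/2}.\tag{9}$$

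To invert the first identity in (2), we need to understand the numbers $c_j=\|\Phi_j\|_2^2$.

**Lemma 4.5.** *We have $|\Delta^sc_j|\lesssim\beta^{-n-s}$ for $0\le s\le n$, and $c_j\gtrsim\beta^{-n}$ for $|j-2\ell|\le3\beta$.*

*Proof.* Lemma A.2 and (9) give
$$|\Delta^sc_j|\lesssim\sum_{i,i'}\max(r_i,r_{i'})^{s+1}\,2^{-(i+i')(3n+1)/2}\beta^{1-n}\lesssim\beta^{-n-s}.$$

The function $\chi^2w^k$ has angular frequency $k$ under the rotations $g_t$. So its harmonic degrees lie in $[k,k+2b-2]$, and its harmonic components are orthogonal to those of $\chi^2w^{k'}$ for $k'\ne k$.

For $k\le3\ell$ we have $|\chi^2w^k|\gtrsim1$ on the set $|z|\le c/\beta$, because $\beta^2\ge\ell$. This set has measure $\asymp\beta^{2-n}$. For $|j-2\ell|\le3\beta$ it follows that
$$\sum_{j'=j}^{j+3b-1}c_{j'}\ge\sum_{k=j}^{j+b-1}\varphi_k^2\,\|\chi^2w^k\|_2^2\gtrsim b\beta^{-n}.$$
So one of these $c_{j'}$ is $\gtrsim\beta^{-n}$. It differs from $c_j$ by $O(b\beta^{-n-1})$, which is negligible because $\beta/b$ is large. ∎

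**Lemma 4.6.** *There is $H\in\mathcal P_{2a}$ such that $\alpha(g)=\langle H,g\Phi\rangle$ satisfies*
$$F^\sharp=\int\alpha(g)\,g\Phi\,dg,\qquad\int_{ge_1\in B(y,1/\beta)}|\alpha(g)|\,dg\lesssim(\ell/\beta)^\lambda\quad\text{for all }y\in S.$$

*Proof.* Take $H=\sum_jm_jN_jc_j^{-1}F_j$. The first claim is then (2).

For the second we insert an operator that suppresses low degrees but is still local. Let $\Omega$ multiply the $j$th harmonic component by $\Omega_j=\sin^{2n}\big(\pi(j+\lambda)/(4\ell)\big)$. It is a linear combination of operators $W_t$ with $|t|\lesssim1/\ell$. Moreover, $\Omega_j^2/N_j\lesssim\ell^{-2\lambda}$ for all $j\ge0$.

Write $H=\Omega G$ with $G=\sum_jm_jN_j(\Omega_jc_j)^{-1}F_j$. Near the support of $m$, both $\Omega_j$ and $N_j/\ell^{2\lambda}$ are $\asymp1$ and have $s$th differences $O(\ell^{-s})$. By Lemma 4.5 and the product and quotient rules, the multiplier of $G$ is $\ell^{2\lambda}\beta^n$ times a $\beta$-bump. Lemma 2.1 gives $\|G\|_{(\beta)}\lesssim\ell^{2\lambda}\beta^n$.

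Now $\alpha(g)=\sum_i\langle G,g\Omega\Phi^i\rangle$. When $ge_1\in B(y,1/\beta)$, finite propagation speed lets us replace $G$ in the $i$th term by its restriction $G^i$ to $B(y,Cr_i)$. Lemma A.2 with $s=0$ gives $\|\Phi^i_j\|_2^2\lesssim r_i\|\Phi^i\|_2^2$. By (2), (5) and (9),
$$\int|\langle G^i,g\Omega\Phi^i\rangle|^2dg\lesssim\ell^{-2\lambda}r_i\|\Phi^i\|_2^2\|G^i\|_2^2\lesssim\ell^{-2\lambda}2^{-4ni}r_i^{2n-1}\|G\|_{(\beta)}^2\lesssim2^{-2ni}\ell^{2\lambda}\beta .$$
So $\alpha$ has $L^2$ norm $\lesssim\ell^\lambda\beta^{1/2}$ on the set $\{g:ge_1\in B(y,1/\beta)\}$. This set has measure $\asymp\beta^{1-n}$, and Cauchy–Schwarz completes the proof. ∎

### 4.4. Summing the beams

*Proof of Theorem 4.1.* We collect the packets that lie along a common great circle. By invariance of $dg$, we have $F^\sharp=\int g\Psi_g\,dg$, where
$$\Psi_g=\frac1{2\pi}\int_{-\pi}^{\pi}\alpha(gg_t)\,g_t\Phi\,dt=\sum_k\varphi_k^2\,\langle H,g[\chi^2w^k]\rangle\,\chi^2w^k .$$
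The terms with $k>2a$ vanish because $H\in\mathcal P_{2a}$. Therefore $\Psi_g=\chi^2w^{2h}f_g(w)$ with $\deg f_g\le2u$.

Since $g_t\Phi=\chi^2\sum\varphi_ke^{-ikt}w^k$, the integral formula for $\Psi_g$ and (8) give
$$|f_g(e^{is})|\le\omega_g(s):=C\int_{-\pi}^{\pi}|\alpha(gg_t)|\,J(s-t)\,dt .$$
Apply Lemma 4.4 with this majorant, use (7), and integrate over $g$. This yields
$$|L(F^\sharp)|\lesssim\int_S\int|\alpha(g)|\,(1+\beta\,d(x,ge_1))^{-2n}\,dg\,d\mu(x).$$
Cover $S$ by caps of radius $1/\beta$ with bounded overlap. Lemma 4.6 then bounds the inner integral by $O((\ell/\beta)^\lambda)$ for every $x$. Finally, $\mu(S)\lesssim1$. ∎

## 5. States that need large weight

### 5.1. Evaluation at complex points

Put $\tau=1/b$ and $\zeta=(\cosh\tau)e_1+i(\sinh\tau)e_2$. Since $\zeta\cdot\zeta=1$, polynomials on $S$ can be evaluated at the points $g\zeta$. Let $\|G\|_{p,\zeta}$ be the $L^p(dg)$ norm of $G(g\zeta)$. By (1), continued analytically, and (2),
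$$\|G\|_{2,\zeta}^2=\sum_j\gamma_j\|G_j\|_2^2,\qquad\gamma_j=R_j(\cosh2\tau).\tag{10}$$

Laplace's formula states that $\gamma_j=\mathbb E(\cosh2\tau+X\sinh2\tau)^j$, where $X$ has density proportional to $(1-t^2)^{\lambda-1}$ on $[-1,1]$. So $\gamma_j$ is log-convex with $\gamma_0\le\gamma_1$, and hence nondecreasing.

The base of the power equals $e^{2\tau}(1-c_\tau(1-X))$, where $c_\tau=(1-e^{-4\tau})/2\asymp\tau$. Integrating gives
$$\gamma_j\le e^{2j\tau},\qquad\gamma_j\asymp e^{2j\tau}(1+j\tau)^{-\lambda}.\tag{11}$$

**Lemma 5.1.** *Every real form $F$ of degree $2a$ satisfies $\|F\|_{1,\zeta}\le5\gamma_\ell\,\kappa(n,a,\ell)\|F\|_\infty$.*

*Proof.* Choose $\phi(g)$ of modulus one with $\phi(g)F(g\zeta)=|F(g\zeta)|$, and define
$$L(G)=\int G\,dx+\frac1{2\gamma_\ell}\operatorname{Re}\int\phi(g)\,G(g\zeta)\,dg.\tag{12}$$
By (10), $L(p^2)\ge\frac12\|p\|_2^2$ for real $p\in\mathcal P_\ell$. Also $\frac12\le L(1)\le\frac32$. So $L/L(1)$ defines a maximally symmetric state, and
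$$\frac{\|F\|_{1,\zeta}}{2\gamma_\ell}-\|F\|_\infty\le L(F)\le\tfrac32\kappa\|F\|_\infty.$$
Since $\kappa\ge1$, the claim follows. ∎

### 5.2. Correcting a random harmonic

Let $Y=N_j^{-1/2}\sum_m\xi_ms_{jm}$, where $\xi$ is a standard Gaussian vector. For a power of two $\beta\le j$, put $\sigma_\beta=(\beta/j)^{\lambda/2}$ and
$$\mathcal E_\beta(y)=\inf_{q\in\mathcal P_{j-\beta}}\ \sup_{x\in S}\big(|Y(x)-q(x)|-\sigma_\beta\beta\,d(x,y)\big)\ge0 .$$
This measures how small $Y$ can be made near $y$ by subtracting terms of lower degree. Its expectation $E_\beta$ does not depend on $y$.

The supremum is Lipschitz in $y$, uniformly in $q$. So for each $Y$ we can choose $q_y\in\mathcal P_{j-\beta}$, piecewise constant in $y$, with
$$|Y(x)-q_y(x)|\le\mathcal E_\beta(y)+\sigma_\beta+\sigma_\beta\beta\,d(x,y).\tag{13}$$

**Lemma 5.2.** *We have $E_\beta\lesssim1$, uniformly in $j$ and $\beta$.*

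*Proof.* **Concentration.** Let $\rho$ be a signed measure of total variation one that annihilates $\mathcal P_{j-\beta}$. By (1) and Lemma A.1,
$$\Big|\int Y\,d\rho\Big|^2\le|\xi|^2\iint R_j(x\cdot x')\,d\rho(x)\,d\rho(x')\lesssim\sigma_\beta^2|\xi|^2.$$
By the Hahn–Banach theorem, the uniform distance from $Y$ to $\mathcal P_{j-\beta}$ is $\lesssim\sigma_\beta|\xi|$. Hence $\mathcal E_\beta(y)$ is an $O(\sigma_\beta)$-Lipschitz function of $\xi$. Gaussian concentration gives
$$\Pr[\mathcal E_\beta(y)-E_\beta>t]\le e^{-ct^2/\sigma_\beta^2}\qquad(t>0).$$

**Averaging.** For any function $X$ on $S$, any $\sigma>0$ and any $y_0$, the triangle inequality and (4) give
$$\sup_x\Big(\int K_\beta(x,y)X(y)\,dy-\sigma\beta\,d(x,y_0)\Big)\le C\sigma+C\beta^{n-1}\int\big(X(y)-\sigma\beta\,d(y,y_0)\big)_+dy.\tag{14}$$
If $X$ is random and $\Pr[X(y)>t]\lesssim e^{-ct/\sigma}$ for all $y$ and all $t>0$, the right side has expectation $O(\sigma)$.

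**The largest scale.** Let $j/2<\beta\le j$. Apply the inequality $\|p\|_\infty^2\le\dim\mathcal P_{2j}\,\|p\|_2^2$ to $p(y)=Y(y)\pi_\beta(x\cdot y)^2$. This gives
$$|Y(x)|\le1+Y(x)^2\le1+C\int K_\beta(x,y)Y(y)^2\,dy.$$
Take $q=0$ and use (14) with $X=CY^2$ and $\sigma=\sigma_\beta\asymp1$. We obtain $E_\beta\lesssim1$.

**From $\beta$ to $\beta/2$.** The polynomial $q(x)=\int K_\beta(x,y)q_y(x)\,dy$ lies in $\mathcal P_{j-\beta/2}$. By (13) and (4),
$$|Y(x)-q(x)|\le E_\beta+C\sigma_\beta+\int K_\beta(x,y)\,(\mathcal E_\beta(y)-E_\beta)\,dy.$$
Using (14) with $X=\mathcal E_\beta-E_\beta$ and $\sigma=\frac12\sigma_{\beta/2}$, we get $E_{\beta/2}\le E_\beta+C\sigma_\beta$. The sum of $\sigma_\beta$ over all powers of two $\beta\le j$ is bounded, which proves the lemma. ∎

### 5.3. The lower bound

*Proof of Theorem 1.1.* Theorem 4.1 gives the upper bound. For the lower bound we may assume that $\ell/b$ is large, since $\kappa\ge1$.

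Let $j=2a-2b$, let $A$ be a large integer constant to be chosen, and let $\beta$ be the power of two in $[Ab,2Ab)$. If $\ell/b$ is large in terms of $A$, then $j\ge\ell$, $\beta\le j/2$ and $\sigma_\beta\beta\le b$. The constants $C,C_1,C_2$ below do not depend on $A$.

Let $\mathcal G=\{y:\mathcal E_\beta(y)\le C_1\}$, and let $\delta$ be the measure of its complement. By Lemma 5.2 and Markov's inequality, we can choose $C_1$ so that $\mathbb E\delta\le1/200$. Let $\eta$ and $q$ be the even parts of
$$\int_{\mathcal G}K_b(x,y)\,dy\qquad\text{and}\qquad\int_{\mathcal G}K_b(x,y)\,q_y(x)\,dy,$$
and put $F=\eta Y-q$.

Since $Y$ is even, $F$ is an even element of $\mathcal P_{2a}$, that is, a form of degree $2a$. By (13) and (4), $\|F\|_\infty\le C_2$. Since $0\le\eta\le1$, we also have
$$\|1-\eta\|_2^2\le\delta,\qquad\|q\|_2\le\|Y\|_2+C_2.$$
The degrees satisfy $\deg\eta\le b/2$ and $\deg q\le j':=j-(A-1)b$.

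Write $F=Y-(1-\eta)Y-q$. Cauchy–Schwarz, (10) and (11) give
$$\|F\|_{1,\zeta}\ge\|Y\|_{1,\zeta}-\sqrt{e\,\delta\,\gamma_j}\,\|Y\|_2-\sqrt{\gamma_{j'}}\,(\|Y\|_2+C_2).$$
The real and imaginary parts of $Y(g\zeta)$ are centred Gaussians whose variances add up to $\gamma_j$. Hence $\mathbb E\|Y\|_{1,\zeta}\ge\sqrt{\gamma_j/\pi}$. Moreover $\mathbb E\|Y\|_2^2=1$, and $\gamma_{j'}\lesssim e^{-2A}\gamma_j$ by (11). So the right side has expectation at least
$$\sqrt{\gamma_j}\,\big(\pi^{-1/2}-\sqrt{e/200}-Ce^{-A}\big)\ge\sqrt{\gamma_j}/4$$
once $A$ is large enough.

Fix $Y$ for which the right side is at least $\sqrt{\gamma_j}/4$. Lemma 5.1 and (11) give
$$\kappa\gtrsim\frac{\sqrt{\gamma_j}}{\gamma_\ell}\asymp e^{(j-2\ell)/b}\,(\ell/b)^{\lambda/2}.$$
Since $j-2\ell\ge-4b$, the theorem follows. ∎

## 6. Consequences

### 6.1. Performance of the relaxation

*Proof of Corollary 1.3.* (1) On $S$ write $T=\frac12(\nu+\nu_{\min})+\frac12(\nu-\nu_{\min})F$ with $\|F\|_\infty=1$. This gives $\nu_\ell-\nu\le\frac12(\kappa-1)(\nu-\nu_{\min})$. Conversely, a form $T$ with $\|T\|_\infty\le1$ that attains $\kappa$ has $\nu_\ell-\nu\ge\kappa-1$ and $\nu-\nu_{\min}\le2$.

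(2) The cone of sums of squares is closed. So $\|x\|^{2(\ell-a)}T$ belongs to it exactly when $\operatorname{tr}(Z_TM_a)\ge0$ for every maximally symmetric state $M$. This holds for all $T$ with $|T-1|\le\varepsilon$ on $S$ exactly when $\varepsilon\kappa\le1$. ∎

### 6.2. Symmetric states of qubits

A state $\rho$ on the symmetric subspace of $N$ qubits has P-representations $\rho=\int_{S^2}P(x)\,\Pi_x^{\otimes N}dx$, where $\Pi_x$ is the pure state with Bloch vector $x$. The infimum of their weights is one exactly when $\rho$ is separable. Such states can be entangled even when all partial transposes are positive [T+]. The case $n=3$ determines how large the weight can then be.

**Corollary 6.1.** *For even $N$, among symmetric $N$-qubit states with all partial transposes positive, the largest weight needed is $\asymp N^{1/4}$.*

*Proof.* Let $N=2\ell$. The entries of $\Pi_x^{\otimes N}$ span $\mathcal P_{2\ell}$, which has dimension $(N+1)^2$. So $\rho=L(\Pi_x^{\otimes N})$ for a unique functional $L$, and the weight needed is the norm of $L$ on $(\mathcal P_{2\ell},\|\cdot\|_\infty)$.

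Write $\Pi_x=|v\rangle\langle v|$. The transpose of $k$ qubits is positive exactly when $L(|p|^2)\ge0$ for all $p$ of bidegree $(N-k,k)$ in $(v,\bar v)$. For $k=\ell$ these $p$ are the complex elements of $\mathcal P_\ell$, compare [BBG]. Theorem 4.1 gives the upper bound.

For the lower bound it suffices to check that the functional (12), with $a=\ell$, satisfies this condition for every $0\le k\le N$. View $p$ as a function of $U\in SU(2)$ through $v=U|0\rangle$. It is a sum of matrix coefficients $\langle v_j|U|j,s\rangle$ with spins $j\le\ell$ and $s=\ell-k$. The values of $|p|^2$ on the orbit of $\zeta$ are $p(Ue^{\tau J_y})\,\overline{p(Ue^{-\tau J_y})}$, where $J_y$ is the spin operator. Wigner's formula gives
$$\langle j,s|e^{\pm2\tau J_y}|j,s\rangle=\sum_i\binom{j+s}{i}\binom{j-s}{i}(\cosh\tau)^{2j-2i}(\sinh\tau)^{2i}.$$
Each term is largest for $s=0$, where the sum is $\gamma_j\le\gamma_\ell$. Cauchy–Schwarz and Schur orthogonality give $\||p|^2\|_{1,\zeta}\le\gamma_\ell\int|p|^2$. Hence $L(|p|^2)\ge0$. ∎

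## 7. Discussion

We have determined, at every level of the hierarchy, the order of the weight needed to write a feasible point as an affine combination of points of the sphere. For fixed $n$, the worst-case relative error of the first level grows like $d^{(n-2)/4}$ in the degree $d$. Raising the level by any fixed factor larger than one makes the error bounded uniformly in $d$, and a factor $1+o(1)$ does not.

For fixed degree $d$ and growing $n$, Blekherman's volume estimates [Bl] exhibit a gap of order $n^{(d-2)/4}$ between nonnegative forms and sums of squares. This is our expression with $n$ and $d$ exchanged. We have not tracked how our constants depend on $n$, and we do not know an estimate for $\kappa$ that is sharp in both parameters.

## Appendix A. Technical lemmas

The first lemma says that a Gegenbauer polynomial is uniformly close to a polynomial of somewhat lower degree.

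**Lemma A.1.** *For integers $1\le\beta\le j$ there is a polynomial $\tilde R$ of degree at most $j-\beta$, with the parity of $j$, such that $|R_j-\tilde R|\lesssim(\beta/j)^\lambda$ on $[-1,1]$.*

*Proof.* We use the classical expansion
$$R_j(\cos\theta)=\sum_{i=0}^j\binom ji\frac{(\lambda)_i(\lambda)_{j-i}}{(2\lambda)_j}\cos((j-2i)\theta).$$
The coefficients are symmetric under $i\mapsto j-i$, and they are $\lesssim(i+1)^{\lambda-1}j^{-\lambda}$ for $i\le j/2$. Delete the terms with $\min(i,j-i)<\beta/2$. ∎

The second lemma says that functions with small support have slowly varying harmonic components. The case $s=0$ is essentially Sogge's localized $L^2$ bound [So2].

**Lemma A.2.** *Let $\Phi,\Psi\in L^2(S)$ be supported in a common cap of radius $r$, and let $c_j=\langle\Phi_j,\Psi_j\rangle$. Then $|\Delta^sc_j|\lesssim r^{s+1}\|\Phi\|_2\|\Psi\|_2$ for all $j\ge0$ and $0\le s\le n$.*

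*Proof.* Normalize so that $\|\Phi\|_2=\|\Psi\|_2=1$. Then $\sum_{j\ge0}|c_j|\le1$, so we may assume $r<1$.

The Dirichlet–Mehler formula states that, for $\theta<\pi$,
$$R_j(\cos\theta)=\int e^{i(j+\lambda)t}\,d\rho_\theta(t),$$
where $\rho_\theta$ is the probability measure on $[-\theta,\theta]$ with density proportional to $(\cos t-\cos\theta)^{\lambda-1}$. By (1),
$$c_j=N_j\iint\Phi(x)\overline{\Psi(y)}R_j(x\cdot y)\,dx\,dy=N_j\int e^{i(j+\lambda)t}\,d\rho(t)$$
for an even complex measure $\rho$ supported in $[-2r,2r]$.

Since $N_j$ is a polynomial in $j$, the last expression defines $c_j$ for all $j\in\mathbb Z$. This polynomial vanishes at the integers $-2\lambda<j<0$ and satisfies $N_{-j-2\lambda}=(-1)^nN_j$. Hence $\sum_{j\in\mathbb Z}|c_j|\le2$, and $\hat c(t)=\sum_{j\in\mathbb Z}c_je^{-ijt}$ is continuous and bounded by $2$.

As a distribution on the circle, $\hat c$ is a linear combination of derivatives of $e^{i\lambda t}\rho$. So it vanishes outside $[-2r,2r]$, and
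$$|\Delta^sc_j|=\frac1{2\pi}\Big|\int_{-2r}^{2r}\hat c(t)\,(e^{it}-1)^se^{ijt}\,dt\Big|\lesssim r^{s+1}.\qquad∎$$
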